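# Learning a Delay-SDE-net from one trajectory: A dichotomy in the activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Delay-SDE-net describes a time series with memory by a stochastic delay differential equation whose drift is a neural network. In the approximation theory of this model, the activation function only affects a constant. This paper shows that, under a standard complexity assumption, it decides whether the model can be trained in polynomial time. We consider stationary, exponentially mixing equations with exponential tails, equidistant delays and unit additive noise, observed along one finely sampled trajectory. The drift is an affine map plus a two-layer network, and the activation is smooth on either side of the origin with decaying higher derivatives. If the activation is piecewise linear, we give an algorithm that learns every such drift in time polynomial in the dimension, the number of delays, the width, the bounds on weights, tails and mixing time, and the inverse accuracy. For every other activation in the class, including tanh, sigmoid, softplus, GELU and ELU, no such algorithm exists unless parities can be learned with noise in polynomial time. This holds already for six-dimensional, globally contracting time series.

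**Keywords:** Stochastic delay differential equations · Time series · Two-layer neural networks · Barron spaces · Computational complexity

## 1 Introduction

Many observed time series depend nonlinearly on several of their past values. Eggen and Midtfjord (2023) proposed the Delay-SDE-net for such data. It extends the SDE-net of Kong et al. (2020) to a stochastic delay differential equation (SDDE) with multiple delays. Their error bound compares an SDDE with coefficients in Barron space to a two-layer Delay-SDE-net. It rests on an approximation theorem of Li et al. (2020), which says that a good network exists, and in which the activation function enters through a constant. Statistical guarantees for neural drift estimators, such as Oga and Koike (2024), also leave aside the cost of finding the network. This paper asks when it can be found in polynomial time.

For independent samples the outlook is poor. Learning a two-layer ReLU network from Gaussian inputs and slightly noisy labels is hard under lattice assumptions (Song et al., 2021; Li et al., 2024). For Gaussian inputs and networks without biases, the running time of Diakonikolas and Kane (2023) is exponential in the width. Fully polynomial algorithms are known for Gaussian inputs when the output weights are positive (Zheng, 2026; Diakonikolas et al., 2026), or when the learner may query the network (Chen et al., 2021).

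A trajectory carries more information than independent samples, because consecutive inputs are close. This is known to help for Boolean functions observed along a random walk (Bshouty et al., 2005; Cornacchia et al., 2026) and for Markov random fields observed along Glauber dynamics (Gaitonde et al., 2024). The hardness results above therefore do not transfer to SDDEs. Neither do the algorithms: the inputs of an SDDE have an unknown, non-Gaussian law, and the noise in each label moves all later inputs.

We settle the question for stationary, mixing Delay-SDE-nets with unit additive noise, and for a class of activations that contains the usual ones. Assuming that learning parities with noise is hard, *polynomial-time training is possible if and only if the activation is piecewise linear*. The positive half is unconditional, and requires no separation, independence or positivity of the weights.

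The reason for the dichotomy is that a curved activation approximates too well. It reproduces smooth functions with an error that decays faster than any power of the network size. A network can thus contain a gate that hides its output whenever the input is changing in an informative way, which reduces the trajectory to independent examples. A piecewise linear network cannot do so. Its Laplacian is concentrated on finitely many hyperplanes, and the trajectory has to cross those that matter.

Several ideas are borrowed. Silencing a network on ambiguous inputs is a device of Daniely and Vardi (2021) and Chen et al. (2022), who use additional layers where we use the dynamics. Turning noisy bits into Gaussian variables is a standard step in average-case reductions (Brennan et al., 2018), and building exponentials from translates of an activation follows Mhaskar and Micchelli (1995). Our measurement of the Laplacian is motivated by the theory of reciprocal diffusions (Krener, 1988). The compression of high-order moments follows Liu and Li (2022) and Diakonikolas and Kane (2024), and is related to the tomography of matrix product states (Cramer et al., 2010; Bakshi et al., 2025).

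Section 2 contains preliminaries, and Section 3 states the main theorem. The hardness result is proved in Section 4. Section 5 presents the training algorithm and derives its error. Section 6 concludes.

## 2 Preliminaries

This section introduces the equations, the activation functions and the complexity assumption.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\Delta$ for the Laplacian, $\varphi$ for the standard normal density and $\mathrm{TV}$ for total variation distance. A quantity is *negligible*, written $\mathrm{negl}$, if it decays faster than every power of the size parameter, uniformly over the models considered. Symbols introduced in Sections 4 and 5 are local to those sections.

Running time counts arithmetic operations on real numbers, square roots, comparisons, and draws of uniform or normal variables. Eigenvectors and transcendental functions are only needed to inverse polynomial accuracy.

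### 2.2 SDDEs with multiple delays

Let $W$ be a standard Brownian motion in $\mathbb R^d$, let $n=dp$, and consider

$$dX(t)=f(Z(t))\,dt+dW(t),\qquad Z(t)=(X(t),X(t-1),\dots,X(t-p+1))\in\mathbb R^n, \tag{1}$$

with $f$ Lipschitz. Delays on any known equidistant grid, and any known constant invertible diffusion matrix, reduce to this form by rescaling.

For a stationary solution, $\mu$ denotes the law of $Z(0)$. The mixing coefficient $\beta(t)$ is the total variation distance between the joint law of $X|_{(-\infty,0]}$ and $X|_{[t,\infty)}$ and the product of their laws.

We use the following consequence of Girsanov's theorem and Pinsker's inequality. Suppose that $dX=b(t)dt+dW$ with $b$ adapted. Let $X'$ have the same initial law, unit noise, and a nonanticipating Lipschitz drift $b'(t,X')$. Then

$$\mathrm{TV}(X,X')\le\tfrac12\Big(E\int|b(t)-b'(t,X)|^2dt\Big)^{1/2}. \tag{2}$$

### 2.3 Two-layer neural networks

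The drifts have the form

$$f(z)=Az+a_0+\sum_{i=1}^m a_i\,\sigma(w_i\cdot z+b_i),\qquad a_i\in\mathbb R^d,\ w_i\in\mathbb R^n,\ b_i\in\mathbb R. \tag{3}$$

**Definition 1.** A continuous function $\sigma$ is *admissible* if it is $C^\infty$ on $(-\infty,0]$ and on $[0,\infty)$, and

$$\int_{x\ne0}(1+|x|)^{k-1}|\sigma^{(k)}(x)|\,dx<\infty\quad\text{for all }k\ge2.$$

The integral for $k=2$ is denoted $\gamma_0(\sigma)$.

The quantity $\gamma_0(\sigma)$ also enters the constant in the error bound of Eggen and Midtfjord (2023). It vanishes exactly when $\sigma$ is piecewise linear, as for ReLU and leaky ReLU. The functions tanh, sigmoid, softplus, GELU, SiLU, ELU and softsign are admissible with $\gamma_0(\sigma)>0$.

### 2.4 Learning parities with noise

A *noisy parity example* for $s\in\{0,1\}^N$ is a pair $(x,y)$. Here $x$ is uniform on $\{0,1\}^N$, and $y$ is the sign $(-1)^{s\cdot x}$, flipped independently with probability $1/4$.

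**Assumption 1.** No randomized polynomial-time algorithm recovers a uniformly chosen $s$ from independent noisy parity examples with probability at least $1/2$ for all large $N$.

This assumption is standard in cryptography (Blum et al., 1993). The algorithm of Blum et al. (2003) takes time $2^{O(N/\log N)}$.

## 3 Efficient learning of the Delay-SDE-net

This section defines the learning problem and states the main result. One number $S$ bounds all parameters.

**Definition 2.** A *$\sigma$-net of size $S$* is a stationary solution of Eq. (1), with drift as in Eq. (3), such that $n,m,\|A\|,|a_i|,|w_i|,|b_i|\le S$ and

$$E\,e^{|X(0)|/S}\le2,\qquad \beta(t)\le2e^{-t/S}.$$

**Definition 3.** The $\sigma$-nets are *efficiently learnable* if there are a constant $C$ and a randomized algorithm with the following property for all large integers $S$. The algorithm is given $S,d,p$ and reads one trajectory of an arbitrary $\sigma$-net of size $S$ on $\delta\mathbb Z\cap[0,S^C]$, for an integer $1/\delta\le S^C$ determined by $S,d,p$. After $S^C$ operations it returns a function $\hat f$, computable in $S^C$ operations, which with probability at least $2/3$ satisfies

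$$\int|\hat f-f|^2\,d\mu\le1/S. \tag{4}$$

Since $S$ may always be increased, this includes polynomial dependence on the inverse accuracy.

**Theorem 1.** *Let $\sigma$ be admissible.*

*(a) If $\gamma_0(\sigma)>0$ and Assumption 1 holds, then $\sigma$-nets are not efficiently learnable. This remains true under the restriction $d=6$, and also under the restriction $p=1$. In both cases one may further require that any two solutions driven by the same noise converge to each other exponentially fast.*

*(b) If $\gamma_0(\sigma)=0$, then $\sigma$-nets are efficiently learnable. The output has the form of Eq. (3) with polynomial width, and Eq. (4) holds with probability at least $1-1/S$.*

## 4 Hardness for curved activation functions

This section proves Theorem 1(a). Throughout, $\sigma$ is admissible and $\gamma_0(\sigma)>0$.

### 4.1 Approximation to every polynomial order

The point of the next lemma is that the exponent $18$ does not depend on $k$.

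**Lemma 1.** *Let $r\le4$, and let $F_L:\mathbb R^r\to\mathbb R$ be smooth functions with $\sup|\partial^\alpha F_L|\le C_\alpha L^{|\alpha|}$ for all $\alpha$. For every $k$ and all sufficiently large $L$, there is a network $\sum_i a_i\sigma(w_i\cdot z+b_i)$, with width and weights at most $L^{18}$, that is within $L^{-k}$ of $F_L$ on $[-L,L]^r$.*

*Proof.* Put $K=k+13$. Constants may depend on $K$, $\sigma$ and the $C_\alpha$. Let $Du(x)=u(2x)$ and

$$\sigma_K=\prod_{j=1}^K(D-2^j)\,\sigma .$$

The operator $D$ multiplies the jump of the $j$-th derivative at the origin by $2^j$. Hence $\sigma_K\in C^K(\mathbb R)$.

Away from the origin, $\sigma_K''=\prod_j(4D-2^j)\sigma''$. The operator $4D$ is an isometry of $L_1(|x|dx)$, so each factor is injective and $\sigma_K''\not\equiv0$. As $\sigma_K''$ is integrable, it is not a polynomial. Thus $\sigma_K^{(K)}\not\equiv0$.

Let $\rho$ be the $K$-th forward difference of $\sigma_K$ with unit step. It is a network of constant size. It also equals the convolution of $\sigma_K^{(K)}$ with $K$ copies of $1_{[-1,0]}$. Therefore $\rho,\dots,\rho^{(K)}$ are integrable, $|\rho(x)|\le C(1+|x|)^{1-K}$, and the Fourier transform $\hat\rho$ is nonzero at some $\omega\neq0$. Poisson summation and the decay of $\rho$ give

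$$\Big|\frac1L\sum_{|j|\le2L^5}e^{\mathrm i\omega j/L}\rho(x-j/L)-\hat\rho(\omega)e^{\mathrm i\omega x}\Big|\le CL^{-K},\qquad|x|\le L^4. \tag{5}$$

Multiply $F_L$ by a smooth cutoff at scale $L$ that equals one on $[-L,L]^r$ and is supported in $[-2L,2L]^r$. Expand the product in the exponentials $e^{\mathrm i\pi\nu\cdot z/2L}$, $\nu\in\mathbb Z^r$. The coefficients are at most $C\min\{1,(L^2/|\nu|)^K\}$, so the terms with $|\nu|>L^3$ contribute at most $CL^{12-K}$.

Approximate each of the remaining $O(L^{12})$ exponentials by Eq. (5), with $x=\pi\nu\cdot z/(2L\omega)$, and take real parts. This uses $O(L^{17})$ neurons with weights $O(L^4)$. The total error is $O(L^{12-K})$. ∎

### 4.2 A time series that hides a parity

Fix the following smooth, efficiently computable functions.

- $\chi$ has values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.
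- $\phi$ is $2$-periodic, has values in $[-1,1]$, and equals $(-1)^j$ within $\frac14$ of each integer $j$.
- $\psi_1$ equals $0$ for $x\le-1/N$ and $1$ for $x\ge1/N$.
- $\psi_2$ equals $1$ for $|x|\le2/N$ and $0$ for $|x|\ge3/N$.

Both $\psi_1$ and $\psi_2$ are rescalings of fixed functions with values in $[0,1]$. Put

$$F(\theta,v,u)=\chi(N^6|\theta-1|)\,\chi(v)\,\phi(u),\qquad(\theta,v,u)\in\mathbb C\times\mathbb R^2.$$

Given $k\ge5$, Lemma 1 with $L=N^6$ provides networks $\tilde\psi_1,\tilde\psi_2,\tilde F$ with error at most $N^{-k}$ on the respective cubes. For $s\in\{0,1\}^N$, consider the system

$$\begin{aligned}
d\Theta&=(\mathrm iN^{-1}-N^{-20})\Theta\,dt+\sqrt2N^{-10}dW^\Theta,\\
dG&=-NG\,dt+\sqrt{2N}\,dW^G,\\
dU&=N^{12}(\tilde\psi_1(G)-U)\,dt+dW^U,\\
dV&=N^{12}(\tilde\psi_2(G)-V)\,dt+dW^V,\\
dY&=\Big(\tilde F\big(\Theta,\textstyle\sum_jV_j,\sum_js_jU_j\big)-Y\Big)dt+dW^Y.
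\end{aligned} \tag{6}$$

The noises are independent, and $W^\Theta$ is planar. We write $G_j(t)=G(t-j)$ for $0\le j<N$, and likewise $U_j$ and $V_j$. Thus $d=6$ and $p=N$. Alternatively, let $(G_j,U_j,V_j)$ be $N$ independent copies of $(G,U,V)$, so that $d=3N+3$ and $p=1$. The proofs cover both versions.

The process $\Theta$ is a clock. The sign of $G$ is a random bit, $U$ records that bit, and $V$ flags it when it is ambiguous. In the stationary regime, $\Theta(t)$ and $G(t)$ are standard normal. Rescaling $\Theta$ and $G$ by polynomial factors gives unit noise, and brings Eq. (6) to the form of Eqs. (1) and (3).

**Lemma 2.** *There is an absolute integer $c\ge21$ such that, for each $k$ and all large $N$, Eq. (6) defines a $\sigma$-net of size $S=N^c$. Solutions driven by the same noise converge to each other exponentially. A solution whose initial path has polynomially bounded expected sup-norm is, from time $S^2/2$ on, within negligible total variation of the stationary solution.*

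*Proof.* Write $c'$ for absolute constants. The widths, weights and Lipschitz constants are at most $N^{c'}$. Each equation is a stable linear equation forced by earlier coordinates. Variation of constants therefore gives a stationary solution with $E\exp(|X(0)|/N^{c'})\le2$. For solutions with the same noise and initial paths $\eta,\eta'$, it also gives

$$|X(t)-X'(t)|\le N^{c'}e^{-t/N^{20}}\sup|\eta-\eta'|.$$

Let $\lambda$ increase linearly from $0$ to $1$ on $[t-1,t]$ and be constant elsewhere. The process $X'+\lambda(X-X')$ starts from $\eta'$ and equals $X$ after time $t$. It solves the equation up to an additional drift that is supported in $[t-1,t+p]$ and obeys a bound of the displayed form. By Eq. (2), a bound of the same form holds for the total variation between the laws of $X$ and $X'$ on $[t,\infty)$.

Averaging over the initial paths gives the last claim. It also gives $\beta(t)\le\min\{1,N^{c'}e^{-t/N^{20}}\}\le2e^{-t/S}$. ∎

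Call a time $t$ *open* if $|\Theta(t)-1|\le N^{-6}$. Define the gate and the current bits by

$$\Gamma(t)=\chi(N^6|\Theta(t)-1|)\,\chi\big(\textstyle\sum_jV_j(t)\big),\qquad x(t)=\big(1\{G_j(t)>0\}\big)_j .$$

Neither depends on $s$, and $\Gamma$ vanishes at times that are not open. Write $F(t)$ and $\tilde F(t)$ for the values of $F$ and $\tilde F$ at the argument in Eq. (6).

**Lemma 3.** *On any time interval of polynomial length, the following hold outside a negligible event.*

*(i) The open times fall into episodes of length at most $4N^{-5}$, which are more than $2N$ apart.*

*(ii) $|U-\psi_1(G)|\le N^{-3}$, $|V-\psi_2(G)|\le N^{-3}$ and $|\tilde F(t)-F(t)|\le N^{-k}$.*

*(iii) If $t$ and $t'$ belong to the same episode, then $F(t)=\Gamma(t)(-1)^{s\cdot x(t')}$.*

*This applies to the stationary solution, and also if $U,V$ were started at zero at least $2N$ time units earlier.*

*Proof.* Gaussian tail bounds give, outside a negligible event, $|G|\le N$, $|\Theta|\le N$ and

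$$|G(t')-G(t)|\le N\max\{|t'-t|,N^{-12}\}^{1/2},\qquad|\Theta(t')-e^{\mathrm i(t'-t)/N}\Theta(t)|\le N^{-8}$$

whenever $0\le t'-t\le2N$. If two such times are open, then $|e^{\mathrm i(t'-t)/N}-1|\le3N^{-6}$. This forces $t'-t\le4N^{-5}$ and proves (i).

The process $U$ is an exponential average of $\tilde\psi_1(G)$ over a time of order $N^{-12}$, plus a Gaussian process with standard deviation at most $N^{-6}$. Since $\psi_1$ has Lipschitz constant $O(N)$, we get $U-\psi_1(G)=O(N^{-4})$. The same argument applies to $V$. The arguments of $\tilde F$ then lie in the cube of Lemma 1, which proves (ii).

For (iii), we may assume $\Gamma(t)\ne0$. Then $\sum_j\psi_2(G_j(t))\le\frac12+N^{-2}<1$, so $|G_j(t)|>2/N$ for all $j$. During an episode $G_j$ moves by at most $2N^{-3/2}$. Hence $\psi_1(G_j(t))=x_j(t')$, and $\sum_js_jU_j(t)$ is within $N^{-2}$ of the integer $s\cdot x(t')$. ∎

### 4.3 The reduction

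*Proof of Theorem 1(a).* Suppose that a learner as in Definition 3 exists, with exponent $C$. Take $S=N^c$, and choose $k$ large in terms of $C$. This is possible because $c$ does not depend on $k$. We recover an arbitrary $s$ from noisy parity examples.

*Step 1: discretization.* Keep $\Theta$ and $G$ stationary. Start $U,V$ at zero at time $-2S^2$, and $Y$ at zero at time $-S^2$. By Lemma 2, this changes the law of the data negligibly.

Next replace the equations for $U,V,Y$ by their Euler schemes, with a step $\delta'$ dividing $\delta$, and with $\psi_1,\psi_2,F$ in place of the networks. By Eq. (2) and Lemma 3(ii), the law changes by at most

$$N^{c'}(S^2+S^C)^{1/2}\big(\sqrt{\delta'}+N^{-k}\big)+\mathrm{negl},$$

where $c'$ is absolute. This is below $N^{-21}$ for large $k$ and a suitable inverse polynomial $\delta'\le N^{-5}$. In particular, the Euler scheme satisfies Lemma 3(i) and (iii) at its grid points in $[-S^2,S^C]$ with probability $1-o(1)$.

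*Step 2: simulation without knowing $s$.* Sample $\Theta$ on the grid. Let $t_l$ be the first open grid point of the $l$-th episode, and take one noisy parity example $(x_l,y_l)$ for each episode.

By Lemma 3(i), the variables $G_j(t_l)$ are independent standard normals up to negligible total variation, since $G$ has correlation $e^{-N}$ at unit lag. Give them the signs prescribed by $x_l$ and independent half-normal magnitudes. Complete $G$ on the grid by Gaussian conditioning, and run the schemes for $U$ and $V$. This determines $\Gamma$, and $x(t_l)=x_l$.

It remains to produce the normalized Euler increments

$$\big(Y(t+\delta')-Y(t)+\delta'Y(t)\big)/\sqrt{\delta'}.$$

Given the other coordinates, they are independent, and they are standard normal outside the episodes. In episode $l$ they form a vector with law $\mathcal N((-1)^{s\cdot x_l}v,I)$. The vector $v=\sqrt{\delta'}\,(\Gamma(t))_t$ is known, and $|v|^2\le5N^{-5}$.

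Let $\nu$ be the equal mixture of $\mathcal N(v,I)$ and $\mathcal N(-v,I)$. The required law has density

$$1+(-1)^{s\cdot x_l}\tanh(v\cdot\xi)$$

with respect to $\nu$. Let $q(\xi)$ be $\tanh(v\cdot\xi)$ clipped to $[-\frac12,\frac12]$. Draw $\xi\sim\nu$, keep it with probability $\frac12+y_lq(\xi)$, and otherwise replace it by $-\xi$. Since $\nu$ is symmetric and $q$ is odd, the result has density $1+2y_lq(\xi)$. Averaging over the label noise gives $1+(-1)^{s\cdot x_l}q(\xi)$. Clipping occurs with negligible probability, so this is the required law up to a negligible error.

We have simulated the data up to total variation $o(1)$. The learner therefore returns a function $\hat f$ satisfying Eq. (4) with probability at least $2/3-o(1)$.

*Step 3: recovery of $s$.* Consider the event

$$\mathcal E=\big\{|\Theta(0)-1|\le N^{-6}/4,\ \min_j|G_j(0)|\ge3/N\big\}.$$

Its probability is at least a constant times $N^{-12}$. Given $\mathcal E$, the vector $x(0)$ is uniform up to a negligible error. By Lemma 3, on $\mathcal E$ we have $\tilde F(0)=(-1)^{s\cdot x(0)}+o(1)$ outside a negligible event. Let $\hat f^Y$ be the $Y$-component of $\hat f$. By Eq. (4) and Markov's inequality,

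$$\operatorname{sign}\big(\hat f^Y(Z(0))+Y(0)\big)=(-1)^{s\cdot x(0)} \tag{7}$$

fails with probability $O(N^{12}/S)$ under $\mu(\cdot\mid\mathcal E)$.

Let $\mu^0$ be the law of $Z(0)$ when $\tilde F$ is deleted from Eq. (6). It does not depend on $s$, and can be sampled up to total variation $N^{-20}$ as in Step 1. In the original system,

$$Y(t)=Y^0(t)+\int_{-\infty}^te^{-(t-u)}\tilde F(u)\,du,$$

where $Y^0$ is a stationary Ornstein–Uhlenbeck process independent of the other coordinates. By Lemma 3, the integral is $O(N^{-5})$ on $[-N,0]$ outside a negligible event. The covariance matrix of $(Y^0(-j))_{j<p}$ is bounded below by a constant multiple of the identity. Hence $\mu(\cdot\mid\mathcal E)$ and $\mu^0(\cdot\mid\mathcal E)$ are within total variation $O(N^{-4})$.

Draw $2N$ points from $\mu^0(\cdot\mid\mathcal E)$ by rejection. With probability $1-o(1)$, Eq. (7) holds for all of them and their bit vectors span $\mathbb F_2^N$. Gaussian elimination then gives $s$, which contradicts Assumption 1. ∎

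Note that tanh is an affine function plus $\frac12\int|x-t|\tanh''(t)\,dt$. The hard drifts for tanh are therefore ReLU networks of infinite width with polynomial Barron norm. Under Assumption 1, the width in Theorem 1(b) cannot be replaced by the Barron norm.

## 5 Training with piecewise linear activation functions

This section proves Theorem 1(b). If $\sigma$ is affine, only the regression step below is needed, with affine features. In general, after renaming the parameters,

$$f(z)=Az+a_0+\tfrac12\sum_{i=1}^ma_i|\ell_i(z)|,\qquad\ell_i(z)=w_i\cdot z+b_i,\quad|w_i|=1.$$

The algorithm uses the scales

$$h=nS^{c_1},\quad\varepsilon=h^{-c_2},\quad K=h^3,\quad\tau=\varepsilon^2/h^2,\quad\delta=\varepsilon^4,\quad r=S(K+1).$$

Here $c_1$ and then $c_2$ are sufficiently large absolute integers.

We write $x\lesssim y$ if $x\le S^Cy$, and $x\lesssim_hy$ if $x\le h^Cy$, for all large $S$ and an absolute exponent $C$ that does not depend on $c_1,c_2$. Thus $\|A\|,|a_0|,|a_i|,|a_ib_i|\lesssim1$.

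A random variable is $\mathcal O(x)$ if each of its $L_q$-norms, $q<\infty$, is $\lesssim x$ with an exponent independent of $q$. It is then $\lesssim x$ outside a negligible event. All variables whose means we take have polynomially bounded moments, so negligible events may be ignored.

By Definition 2 and Eq. (1), the oscillation of $Z$ over a time $t\le1$ is $\mathcal O(\sqrt t)$. Also, there is a fixed power $R$ of $S$ such that $\sup_{|t|\le p+1}|Z(t)|\le R$ outside a negligible event. A tolerance $\kappa$, which is a fixed inverse power of $S$, is chosen in Section 5.4.

### 5.1 The training algorithm

**The probe.** For a *slot* $[t,t+3\delta]$, let $u_1,u_2,u_3$ be the three successive increments of $Z$, divided by $\sqrt\delta$. Put

$$y_0=u_1+u_2+u_3,\qquad y_1=u_3-u_1,\qquad y_2=u_1-2u_2+u_3,$$

$$\Psi=y_1\big(1+\tfrac23\,y_0\cdot y_2\big)-\tfrac34\,y_2\big(|y_1|^2-2n\big). \tag{8}$$

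The *probe* $Y\in\mathbb R^d$ consists of the first $d$ coordinates of $\delta^{-3/2}\Psi$. It will act as a noisy measurement of $\Delta f$.

**The statistic.** Fix a time origin and $k\le K$. Define

$$g_j^\pm=\frac{Z(\pm j\tau)-Z(\pm(j-1)\tau)}{\sqrt\tau},\qquad\Xi^\pm=\bigotimes_{j=1}^k(1,g_j^\pm)\in(\mathbb R^{n+1})^{\otimes k}.$$

Let $Y^+$ be the probe on the slot that starts at $k\tau+\varepsilon^2$, and $Y^-$ the probe on the slot that ends at $-k\tau-\varepsilon^2$. For a matrix $U$ with orthonormal columns, let $\Phi^\pm=U^T\Xi^\pm$, replaced by zero if its norm exceeds $\varepsilon^{-1/6}$. Put

$$T_k(U)=\varepsilon\,(Y^-\cdot Y^+)\,\Phi^-(\Phi^+)^T.$$

**The readout.** Let $e_0,\dots,e_n$ be the standard basis of $\mathbb C^{n+1}$. Assign a coordinate $\iota(j)\in\{1,\dots,n\}$ to each $j\le K$, using each coordinate $K/n$ times. The Hermitian matrix $\mathrm i(e_{\iota(j)}e_0^T-e_0e_{\iota(j)}^T)$ has spectrum in $\{0,\pm1\}$. Call its spectral projections $\Pi_{j,0}$ and $\Pi_{j,\pm1}$. For $o\in\{0,\pm1\}^K$, put

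$$\Pi_o=\bigotimes_{j=1}^K\Pi_{j,o_j},\qquad\hat\xi(o)=\frac{nh}{2K}\sum_{j=1}^Ko_je_{\iota(j)}\in\mathbb R^n.$$

> **Algorithm 1.** Every average uses polynomially many fresh time origins, spaced $2S^2$ apart.
>
> 1. Set $U_0=1$. For $k=1,\dots,K$, put $\tilde U_k=U_{k-1}\otimes I_{n+1}$, average $T_k(\tilde U_k)$ and symmetrize. Let $B_k$ hold the top $r$ orthonormal eigenvectors, or all of them if there are fewer. Put $U_k=\tilde U_kB_k$.
> 2. Let $\mathsf P=U_KU_K^T$. Draw $1/\varepsilon$ outcomes $o$ with probabilities $\operatorname{tr}(\Pi_o\mathsf P)/\operatorname{tr}\mathsf P$. Record the directions $\hat w=\hat\xi(o)/|\hat\xi(o)|$ for which $\hat\xi(o)\ne0$.
> 3. Regress $(X(t+\delta)-X(t))/\delta$, with ridge penalty $\varepsilon$, on the features $1$, $Z(t)$ and $|\hat w\cdot Z(t)+b|$, where $b\in\kappa\mathbb Z\cap[-2R,2R]$. Return the fitted function.

Only the small matrices $B_k$ are stored. The vectors $\tilde U_k^T\Xi^\pm$ are computed one tensor factor at a time. A trace $\operatorname{tr}((D_1\otimes\cdots\otimes D_K)\mathsf P)$ equals $\operatorname{tr}\Sigma_K$, where $\Sigma_0=1$ and $\Sigma_k=B_k^T(\Sigma_{k-1}\otimes D_k)B_k$. This gives all marginals of $o$, so $o$ can be drawn one entry at a time. The algorithm thus runs in polynomial time.

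### 5.2 Local structure of the trajectory

For probability measures, write $\nu\approx_\upsilon\nu'$ if each is at most $e^\upsilon$ times the other, plus a negligible term, on every event. For $\upsilon\le1$, the means of a variable $\zeta$ under $\nu$ and $\nu'$ then differ by at most $2\upsilon E_{\nu'}|\zeta|+\mathrm{negl}$.

Let $\bar f$ be $f$ composed with the projection onto the ball of radius $2R$. It is Lipschitz, and $|\bar f|\lesssim1$. Using $\bar f$ in place of $f$ on $[-p,1]$ changes the law $P$ of the process negligibly, and we do so in this and the next subsection.

For a small inverse power $H$ of $S$, define the *windows*

$$I=\bigcup_{j=0}^{p-1}[-j-H,-j+H].$$

Let $Q$ be the law of the path up to time $H$ when the drift is switched off on $I$. Then

$$L=\frac{dP}{dQ}=\exp\Big(\int_I\bar f(Z)\cdot dX-\frac12\int_I|\bar f(Z)|^2dt\Big)=1+\mathcal O(\sqrt H),$$

so $P\approx_\upsilon Q$ with $\upsilon\lesssim\sqrt H$.

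The delays are integers. Therefore, at a time $t\le H$ outside $I$, the drift only reads values outside $I$. Under $Q$, the path outside $I$ thus depends on the noise in a window only through its total increment. It follows that

> (∗) under $Q$, given the path outside the interior of $I$, the process $Z$ on $[-H,H]$ is an $n$-dimensional Brownian bridge.

**Lemma 4.** *(i) There is $r_0\gtrsim1$ such that $\mu(D+y)\le2\mu(D)+\mathrm{negl}$ for all Borel sets $D$ and all $|y|\le r_0$.*

*(ii) For $t\ge\varepsilon$, we have $\mu\{|\ell_i|\le t\}\lesssim t$. If $\min_\pm|w_i\pm w_j|\ge\vartheta$, then $\mu\{|\ell_i|\le t,|\ell_j|\le t\}\lesssim t^2/\vartheta^2$.*

*(iii) Let $H=\varepsilon$ and $t_1=(h+2)\varepsilon^2$. The $Q$-law of $\big(Z(0),(Z(t)-Z(0))_{|t|\le t_1}\big)$ is $\approx_\upsilon\mu\otimes\mathbb W$, where $\mathbb W$ is two-sided Wiener measure and $\upsilon\lesssim_h\varepsilon^{1/2}$.*

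*Proof.* (i) Choose $H\gtrsim1$ such that $P\approx_{1/10}Q$. By (∗), $Z(0)$ is conditionally Gaussian with covariance $\frac H2I_n$ under $Q$. A shift of length at most $r_0=\sqrt H/S$ changes this Gaussian log-density by at most $1/10$ outside a negligible event. Finally, $e^{3/10}<2$.

(ii) The two sets have $\gtrsim1/t$ and $\gtrsim\vartheta^2/t^2$ disjoint translates, respectively, by vectors of length at most $r_0$. Apply (i).

(iii) Given $Z(0)$ and the path outside $I$, the two halves are independent bridges of duration $H$. Let $q_t$ be the heat kernel. The initial piece of a bridge has density $q_{H-t_1}(y-u)/q_H(y)$ with respect to Wiener measure, where $y$ is the total increment and $u$ is the increment of the piece. Outside negligible events, $|y|\lesssim\sqrt H$ and $|u|\lesssim\sqrt{t_1}$. The log-density is then $\lesssim\sqrt{t_1/H}$ in absolute value. The law of $Z(0)$ is compared with $\mu$ through $L$. ∎

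### 5.3 The mean of the statistic

Let $Z$ be a Brownian bridge from $z$ to $z'$ on a slot, and let $X$ be its first $d$ coordinates. For $\phi:\mathbb R^n\to\mathbb R^d$, define

$$M_\phi(z,z')=E\Big[Y\int_{\rm slot}\phi(Z)\cdot dX\Big].$$

**Lemma 5.** *(i) Given the last $n-d$ coordinates of the bridge, $Y$ has mean zero.*

*(ii) If $\phi$ is affine, then $M_\phi=0$.*

*(iii) If $\phi$ is quadratic, then $M_\phi(z,z')$ depends only on $z'-z$, and its mean over $z'-z\sim\mathcal N(0,3\delta I_n)$ is $\Delta\phi$.*

*Proof.* By scaling and translation, take $\delta=1$, the slot $[0,3]$ and $z=0$. Regard $\phi$ as $\mathbb R^n$-valued by padding with zeros. For Brownian motion, $y_0,y_1,y_2$ are independent centred Gaussians with covariances $3I,2I,6I$. Conditioning on the endpoint means conditioning on $y_0$.

The two terms in coordinate $l$ of Eq. (8) are odd in $y_1^l$ and in $y_2^l$, respectively. This proves (i).

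For affine $\phi$, Itô's formula shows that the integral is a function of $y_0$ plus $\int(JZ)\cdot dZ$, where $J$ is the antisymmetric part of the linear term. Given $u_1,u_2,u_3$, the latter integral has mean

$$\sum_{j<l}u_l\cdot Ju_j=y_1\cdot J\big(\tfrac23y_0-\tfrac16y_2\big).$$

Given $y_0$, this is orthogonal to the second term of Eq. (8), which is even in $y_1$. It is orthogonal to the first term because

$$E\big[(1+\tfrac23y_0\cdot y_2)(\tfrac23y_0-\tfrac16y_2)\bigm|y_0\big]=\tfrac23y_0-\tfrac23y_0=0.$$

This proves (ii), and hence the first claim of (iii).

For the second claim, it suffices to take $\phi(z)=\frac12a(w\cdot z)^2$ with $|w|=1$, so that $\Delta\phi=a$. Write $y_j=\int_0^3\eta_j'\,dZ$, where $\eta_j(0)=0$ and the $\eta_j'$ are the step functions $(1,1,1)$, $(-1,0,1)$ and $(1,-2,1)$. We use Gaussian integration by parts.

The term $y_1$ contributes $\frac12a\int t\,\eta_1'\,dt=a$. The terms $y_1(y_0\cdot y_2)$ and $y_2(|y_1|^2-2n)$ are Wick products of the form $y_i(y_j\cdot y_l)$, with $\eta_i(3)=0$. Such a product contributes

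$$a\int\eta_i'\eta_j\eta_l+(a\cdot w)w\int\eta_i(\eta_j\eta_l)'=\big(a-(a\cdot w)w\big)\int\eta_i'\eta_j\eta_l .$$

Here $\int\eta_1'\eta_0\eta_2=-\frac32$ and $\int\eta_2'\eta_1^2=-\frac43$. With the coefficients $\frac23$ and $-\frac34$, these two contributions cancel. ∎

Let $f_\varepsilon=f*\mathcal N(0,\varepsilon^2I)$. Then $\Delta f_\varepsilon=F/\varepsilon$, where

$$F(x)=\sum_ia_i\,\varphi(\ell_i(x)/\varepsilon).$$

For independent standard normal vectors $g_j$ and $\Xi=\bigotimes_{j\le k}(1,g_j)$, define

$$v_k(x)=E\Big[\Xi\,F\big(x+\sqrt\tau\textstyle\sum_{j\le k}g_j\big)^T\Big],\qquad\Gamma_k=\displaystyle\frac1\varepsilon\int v_kv_k^T\,d\mu.$$

The coordinates of $\Xi$ are orthonormal random variables. Put $D_i=\{|\ell_i|\le S\sqrt h\,\varepsilon\}$ and $D=\bigcup_iD_i$. Since $K\tau=h\varepsilon^2$, Bessel's inequality and Lemma 4(ii) give

$$|v_k|\lesssim1_D+\mathrm{negl},\qquad\mu(D)\lesssim\sqrt h\,\varepsilon,\qquad\operatorname{tr}\Gamma_k\lesssim_h1. \tag{9}$$

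**Lemma 6.** *If $U$ has $\lesssim_h1$ orthonormal columns, then $\|E\,T_k(U)-U^T\Gamma_kU\|\lesssim_h\varepsilon^{1/6}$.*

*Proof.* *Step 1: removing the feedback.* Take $H=\varepsilon$. Let $\mathcal G$ be generated by the path up to time $H$, outside the interiors of the two slots and of their translates by $-1,\dots,-p+1$. Then $\Phi^\pm$ are $\mathcal G$-measurable. By (∗), given $\mathcal G$, the restrictions of $Z$ to the two slots are independent bridges under $Q$.

Factor $L=L_0L^-L^+$, where $L^\pm$ collects the integrals over one slot and its translates. The factor $L_0$ is $\mathcal G$-measurable. The factor $L^\pm$ depends only on $\mathcal G$ and the corresponding bridge. Hence

$$E\,T_k(U)=\varepsilon\,E_Q\Big[L_0\;E_Q[Y^-L^-|\mathcal G]\cdot E_Q[Y^+L^+|\mathcal G]\;\Phi^-(\Phi^+)^T\Big].$$

Let $\bar L^\pm$ be $L^\pm$ with $\bar f(Z)$ frozen at the left endpoint of each interval. It is $\mathcal G$-measurable, and

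$$L^\pm=\bar L^\pm\Big(1+\sum_{j=0}^{p-1}J_j+\mathcal O(\delta^{3/2})\Big).$$

Here $J_j=\mathcal O(\delta)$ is the integral, against $dX$ over the $j$-th translate, of $\bar f(Z)$ minus its frozen value.

For $j\ge1$, the integral $J_j$ does not involve the first $d$ coordinates of the bridge. It drops out by Lemma 5(i). By Lemma 5(ii), the term $j=0$ gives $M_{\bar f}$ at the endpoints of the slot. Up to a negligible error, this equals the value $M^\pm$ of $M_f$ there. Since $L_0\bar L^-\bar L^+=1+\mathcal O(\varepsilon^{1/2})$, we obtain

$$E\,T_k(U)=\varepsilon\,E_Q\Big[(1+\mathcal O(\varepsilon^{1/2}))\,(M^-+\mathcal O(1))\cdot(M^++\mathcal O(1))\,\Phi^-(\Phi^+)^T\Big]. \tag{10}$$

*Step 2: passing to Brownian inputs.* Let $|z'-z|\lesssim\sqrt\delta$. Subtracting a constant from $|\ell_i|$ shows that $|M_{a_i|\ell_i|}(z,z')|\lesssim\delta^{-1/2}$. By Lemma 5(ii), this quantity is negligible unless $|\ell_i(z)|\lesssim\sqrt\delta$, because otherwise the bridge stays on one side of the hyperplane outside a negligible event.

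Under $\mu\otimes\mathbb W$, the Gaussian increment over the gap of length $\varepsilon^2$ gives this slab conditional probability $\lesssim\sqrt\delta/\varepsilon$. Therefore

$$E\big[\,|M^\pm|\bigm|Z(0)=x\big]\lesssim\varepsilon^{-1}1_D(x)+\mathrm{negl}.$$

The two sides are conditionally independent. Thus $E|M^\pm|\lesssim_h1$ and $E|M^-||M^+|\lesssim_h\varepsilon^{-1}$. By Lemma 4(iii), these bounds also hold under $Q$.

We may now delete the $\mathcal O$-terms in Eq. (10) and replace $Q$ by $\mu\otimes\mathbb W$. As $|\Phi^-||\Phi^+|\le\varepsilon^{-1/3}$, the cost is

$$\lesssim_h\varepsilon\cdot\varepsilon^{-1/3}\big(1+\varepsilon^{1/2}\varepsilon^{-1}\big)\lesssim_h\varepsilon^{1/6}.$$

*Step 3: evaluation.* Averaging over the increment in the gap replaces $f$ by $f_\varepsilon$ in $M_f$. The third derivatives of $f_\varepsilon$ are $\lesssim\varepsilon^{-2}$. By Taylor's formula and Lemma 5(iii), the mean of $M^\pm$ given $Z(0)$ and the $g_j^\pm$ is $F(Z(\pm k\tau))/\varepsilon$, up to an error $\lesssim\varepsilon^{-2}\sqrt\delta=1$.

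Since $E|U^T\Xi^\pm|^2\lesssim_h1$, the truncation costs $E|U^T\Xi^\pm-\Phi^\pm|\lesssim_h\varepsilon^{1/6}$. It follows that

$$\big|E[\Phi^\pm(M^\pm)^T\mid Z(0)=x]-\varepsilon^{-1}U^Tv_k(x)\big|\lesssim_h1+\varepsilon^{-5/6}1_D(x).$$

Multiply the two sides, integrate over $\mu$, and use Eq. (9). ∎

### 5.4 Theoretical error of the trained network

Fourier inversion of $\varphi$ gives

$$v_k(x)=\sum_i\Big(\int\frac{e^{-\lambda^2/2}}{2\pi}\,e^{\mathrm i\lambda\ell_i(x)/\varepsilon}\,u_{\lambda w_i}^{\otimes k}\,d\lambda\Big)a_i^T,\qquad u_\xi=e^{-|\xi|^2/2h^2}(1,\mathrm i\xi/h). \tag{11}$$

Note that $|u_\xi|\le1$. The $i$-th integral is a symmetric tensor over the plane spanned by $e_0$ and $w_i$. Hence $\operatorname{rank}\Gamma_k\le m(k+1)\le r$.

**Lemma 7.** *With probability at least $1-1/(3S)$, Step 1 of Algorithm 1 gives $\operatorname{tr}((I-\mathsf P)\Gamma_K)\lesssim_h\varepsilon^{1/7}$.*

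*Proof.* By the mixing bound, the pieces of trajectory around the time origins are independent up to negligible total variation. The entries of $T_k$ have polynomially bounded variance. By Lemma 6 and Chebyshev's inequality, with the stated probability all $K$ averages are within $\varepsilon^{1/7}$ of $\tilde U_k^T\Gamma_k\tilde U_k$ in operator norm.

Let $\mathsf R_k=\tilde U_k\tilde U_k^T-U_kU_k^T$ be the projection discarded in round $k$. Since $\operatorname{rank}\Gamma_k\le r$, every discarded eigenvalue is at most $\varepsilon^{1/7}$. Thus $\mathsf R_k\Gamma_k\mathsf R_k$ has norm at most $2\varepsilon^{1/7}$ and trace at most $2r\varepsilon^{1/7}$.

Bessel's inequality in the last $K-k$ factors gives

$$|(\mathsf R_k\otimes I)v_K(x)|^2\le E\big|\mathsf R_kv_k\big(x+\sqrt\tau\textstyle\sum_{j>k}g_j\big)\big|^2.$$

By Lemma 4(i), it follows that $\operatorname{tr}((\mathsf R_k\otimes I)\Gamma_K)\le4r\varepsilon^{1/7}+\mathrm{negl}$. Now sum over $k$, using $I-\mathsf P=\sum_k\mathsf R_k\otimes I$. ∎

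Neurons may nearly coincide and nearly cancel, so we group them. Join $i$ and $j$ if $\min_\pm|(w_i,b_i)\pm(w_j,b_j)|\le\theta$, and call the connected components *clusters*. After changes of sign, all members of a cluster $c$ are within $S\theta$ of one member $(w_c,b_c)$, whose affine function we call $\ell_c$. Put $a_c=\sum_{i\in c}a_i$. Call $c$ *relevant* if

$$|a_c|\ge\kappa,\qquad\mu\{\ell_c>0\}\ge\kappa^2,\qquad\mu\{\ell_c<0\}\ge\kappa^2.$$

Replacing each cluster by $\frac12a_c|\ell_c|$ changes $f$ by $\lesssim\theta$ in $L_2(\mu)$. If $|b_c|>R$, this term is affine on the ball of radius $R$, and $c$ is not relevant. Every other irrelevant term is within $\lesssim\kappa$ of zero or of $\pm\frac12a_c\ell_c$. The implied factors do not depend on $\kappa$ or $\theta$.

We can therefore fix $\kappa\gtrsim1$ so that the following holds whenever $\theta\le\kappa$.

> (∗∗) If every relevant $w_c$ is, up to sign, within $\kappa$ of a recorded direction, then some combination of the features in Step 3, with coefficients of total norm $\lesssim1$, is within $1/S$ of $f$ in $L_2(\mu)$.

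We then fix $\theta\gtrsim1$ as a much smaller power of $S$ than $\kappa$ and $r_0$. Let $\Pi_c$ be the sum of the $\Pi_o$ for which $\hat\xi(o)\neq0$ has direction within $\kappa$ of $\pm w_c$.

**Lemma 8.** *For every relevant cluster, $\operatorname{tr}(\Pi_c\Gamma_K)\gtrsim1$.*

*Proof.* *Step 1: the hyperplane is visited.* By mixing, the event $\ell_c(Z(0))>0>\ell_c(Z(S^2))$ has probability at least $\kappa^4/2$. Divide $[0,S^2]$ into $\lesssim1$ intervals on which $Z$ oscillates by less than $r_0/4$, outside a negligible event. A change of sign forces $|\ell_c(Z)|\le r_0/4$ at a division point. By stationarity,

$$\mu\{|\ell_c|\le r_0/4\}\gtrsim1.$$

*Step 2: the cluster cannot cancel.* Let $F_c$ and $v^c$ be the parts of $F$ and $v_K$ that come from $c$. Suppose that $|x|\le R$ and $|\ell_c(x)|\le r_0/4$. The line $x+tw_c$ meets the hyperplane of each $i\in c$ at some $|t_i|\le r_0/2$. Replacing the slopes $w_i\cdot w_c$ by one shows that $F_c(x+tw_c)$ is within $\lesssim\theta\sqrt\varepsilon$, in $L_2(dt)$, of $\sum_{i\in c}a_i\varphi((t-t_i)/\varepsilon)$.

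Choose unit vectors $q_i\in\mathbb R^m$ with $q_i\cdot q_j=\exp(-(t_i-t_j)^2/8\varepsilon^2)$. The squared norm of the last sum is

$$\frac{\varepsilon}{2\sqrt\pi}\sum_{i,j\in c}(a_i\cdot a_j)(q_i\cdot q_j)^2=\frac{\varepsilon}{2\sqrt\pi}\sum_{l=1}^d\Big|\sum_{i\in c}a_i^lq_iq_i^T\Big|^2\ge\frac{\varepsilon|a_c|^2}{2\sqrt\pi\,m}.$$

The inequality compares the Frobenius norm with the trace, as in Vybíral (2020). By the choice of $\theta$, we get $\int_{-r_0}^{r_0}|F_c(x+tw_c)|^2dt\gtrsim\varepsilon$. Step 1 and two applications of Lemma 4(i) now give

$$\frac1\varepsilon\int E\big|F_c\big(x+\sqrt\tau\textstyle\sum_{j\le K}g_j\big)\big|^2\,d\mu(x)\gtrsim1. \tag{12}$$

*Step 3: the readout retains this energy.* The squared distance from $\exp(\mathrm i\xi\cdot\sum_{j\le K}g_j/h)$ to the span of the coordinates of $\Xi$ is

$$1-|u_\xi|^{2K}\le\frac{K|\xi|^4}{2h^4}=\frac{|\xi|^4}{2h}.$$

By Fourier inversion, the expectation in Eq. (12) therefore exceeds $|v^c(x)|^2$ by $\lesssim1/h$.

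Next consider the probabilities $|\Pi_ou_\xi^{\otimes K}|^2/|u_\xi|^{2K}$. Under them the $o_j$ are independent, with means $2h^{-1}\xi_{\iota(j)}/(1+|\xi|^2/h^2)$. Thus $\hat\xi$ has mean $\xi/(1+|\xi|^2/h^2)$ and total variance at most $n^2/4h$. For $i\in c$ and $|\lambda|\le h$, Chebyshev's inequality and $|w_i-w_c|\le\kappa/2$ give

$$\big|(I-\Pi_c)u_{\lambda w_i}^{\otimes K}\big|\le\min\Big\{1,\frac{4n}{\kappa|\lambda|\sqrt h}\Big\}.$$

Inserting this in Eq. (11) yields $|(I-\Pi_c)v^c(x)|^2\lesssim1/h$.

Both errors are negligible outside $D$. By Eq. (9), their contribution to Eq. (12) is $\lesssim h^{-1/2}$. For large $c_1$, we conclude that $\varepsilon^{-1}\int|\Pi_cv^c|^2d\mu\gtrsim1$.

*Step 4: other clusters do not interfere.* The function $v^c$ is negligible outside $\bigcup_{i\in c}D_i$, and $v_K-v^c$ is negligible outside $\bigcup_{j\notin c}D_j$. Let $i\in c$ and $j\notin c$.

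If $\min_\pm|w_i\pm w_j|\ge\theta/4R$, then $\mu(D_i\cap D_j)\lesssim h\varepsilon^2$ by Lemma 4(ii). Otherwise the corresponding offsets differ by at least $\theta/2$, and $D_i\cap D_j$ misses the ball of radius $R$. Removing all these intersections from the last integral of Step 3 costs $\lesssim h\varepsilon$. On the remainder of $\bigcup_{i\in c}D_i$ we have $v_K=v^c+\mathrm{negl}$. The claim follows for large $c_2$. ∎

*Proof of Theorem 1(b).* Write $\|v\|_\mu^2=\varepsilon^{-1}\int|v|^2d\mu$. For a relevant cluster,

$$\|\Pi_cv_K\|_\mu\le\|\Pi_c\mathsf P\|\,\|v_K\|_\mu+\|(I-\mathsf P)v_K\|_\mu.$$

On the event of Lemma 7, Lemma 8 and Eq. (9) give $\operatorname{tr}(\Pi_c\mathsf P)\ge\|\Pi_c\mathsf P\|^2\gtrsim_h1$. Since $\operatorname{tr}\mathsf P\le r$, each draw in Step 2 finds $\pm w_c$ within $\kappa$ with probability $\gtrsim_h1$. For large $c_2$, the $1/\varepsilon$ draws find all relevant directions outside a negligible event. Hence (∗∗) applies.

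The conditional mean of the response in Step 3, given $Z(t)$, is $f(Z(t))+\mathcal O(\sqrt\delta)$. Compare the population ridge solution with the combination in (∗∗), whose penalty is $\lesssim\varepsilon$. This shows that the population solution is within $2/S$ of $f$ in $L_2(\mu)$.

That solution solves a linear system of polynomial size, whose matrix is bounded below by $\varepsilon I$. The entries of the system are means of variables with polynomially bounded variance. Polynomially many time origins therefore give an empirical solution within $3/S$ of $f$, with probability at least $1-1/(3S)$. This implies Eq. (4), and the total failure probability is below $1/S$. Finally, $|x|$ is a combination of $\sigma(x)$, $x$ and $1$ when $\sigma$ is not affine, so the output has the form of Eq. (3). ∎

**Corollary 1.** *On the event of Theorem 1(b), let $\hat X$ solve Eq. (1) with drift $\hat f$ and a fresh initial path from the stationary law of $X$. For every $T$, the laws of $\hat X$ and $X$ on $[0,T]$ are within total variation $\frac12\sqrt{T/S}$.*

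*Proof.* Combine Eqs. (2) and (4) with stationarity. ∎

## 6 Conclusions and further work

For the stationary, mixing Delay-SDE-nets of Definition 2, and under Assumption 1, an admissible activation allows polynomial-time training from one finely sampled trajectory exactly when $\gamma_0(\sigma)=0$. A bound on the Barron norm, which is enough for approximation, is not enough for efficient training.

Both halves concern the worst case. The hardness result does not say that typical tanh drifts are difficult to learn. The exponent of Algorithm 1 is large, and we do not propose it for practical use.

Several questions remain open. Theorem 1(b) extends at once to piecewise linear activations with finitely many breakpoints, but splines of higher degree, such as hard-swish, are covered by neither half. We do not know whether hardness holds for scalar time series. It would also be of interest to extend the algorithm to time-dependent coefficients, state-dependent noise and incommensurate delays.
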